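# Compressed and distributed regression: exact learning curves with applications to federated learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the smallest error that any sequentially interactive protocol can reach in a high-dimensional regression problem when each client holds one observation and sends one constrained message. The features are Gaussian. The label may depend on their inner product with the model through an arbitrary link, with no smoothness and no noise. The constraint may be a fixed number of bits, local differential privacy, or a noisy uplink.

With $td^2$ clients in dimension $d\to\infty$, the minimax error converges to the solution of $e'=-eJ(e)$, where $J$ is the value of a quantization problem that does not involve $d$. With finitely many rounds, a recursion replaces the differential equation. A compressed stochastic gradient algorithm attains these limits. For least squares with noise variance $\sigma^2\ge0$ and $b$ bits per client, error $e$ costs asymptotically $d^2\big(\ln(1/e)+\sigma^2(1/e-1)\big)/c_b$ clients, where $c_1\approx0.43$ and $c_b\sim2b\ln2$. The lower bound rests on a van Trees inequality that holds with high probability and on a Hardy inequality for message likelihoods.

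## 1. Introduction

In federated learning, clients compress their gradients before sending them to a server. Most analyses describe the compressor by a single variance parameter $\omega$. Philippenko and Dieuleveut (2024) showed that this description is too coarse even for least-squares regression (LSR). Building on Bach and Moulines (2013), they bounded the risk of compressed stochastic gradient descent (SGD) by a bias term and a variance term, and used the latter to separate compressors with equal $\omega$. Their results compare given compressors inside a given algorithm. They leave open which compressor is best, whether another protocol could beat compressed SGD, and what happens for non-quadratic losses.

Lower bounds for all protocols are mostly known up to constants (Zhang et al., 2013; Braverman et al., 2016; Duchi and Rogers, 2019). The closest method bounds the Fisher information of a message uniformly in the parameter and applies the van Trees inequality (Barnes et al., 2020; Barnes and Özgür, 2019). For LSR with $n$ clients it gives a risk of at least $(1+Cbn/(\sigma^2d^2))^{-1}$, up to a constant. This misses the bias term and is void at $\sigma=0$. Exact constants are known for scalar problems (Hadar et al., 2019; Kipnis and Duchi, 2022; Jiang et al., 2026) and for unbiased private mean estimation (Asi et al., 2022).

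Exact learning curves are known without compression, for batch inference (Barbier et al., 2019) and for classes of online algorithms (Kinouchi and Caticha, 1992; Opper, 1996; Manoel et al., 2017). For noiseless regression, lower bounds have been proved under memory constraints (Sharan et al., 2019; OpenAI, 2026). They concern nearly linear sample sizes, whereas ours are quadratic in $d$.

> **Goal.** We compute the exact error of the best protocol at every stage of training, for every link and every fixed message constraint, and we identify an algorithm that attains it.

To our knowledge, no such curve was known, even for one-bit least squares. Three consequences stand out.

**Take-away 1.** *Compressed SGD, with the right compressor, loss and step-sizes, is optimal along the whole learning curve. Unlimited computation at the server does not help.*

**Take-away 2.** *In LSR, the bias term is as unavoidable as the variance term, and their costs in clients add up exactly.*

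**Take-away 3.** *An optimal compressor solves a $k$-means problem on a random projection of the gradient. It is biased, and for one-bit LSR it is not the sign.*

**Model 1 (Single-index regression).** Each client holds an independent pair $(x,y)$ with
$$x\sim\mathcal N(0,I_d),\qquad y\sim \mathsf P(\cdot\mid\langle w,x\rangle).$$
The model $w$ is an unknown point of the unit sphere $\mathbb S\subset\mathbb R^d$. The link $\mathsf P$ is a known Markov kernel from $\mathbb R$ to a standard Borel space.

This includes noisy and noiseless LSR, logistic regression, halfspaces and phase retrieval. A known feature covariance $H$ is handled by whitening. The normalization is then $\|H^{1/2}w\|=1$ and the loss is $\|H^{1/2}(\hat w-w)\|^2$, which for LSR is twice the excess risk.

**Definition 1 (Constraint, encoder).** A *constraint* $\mathcal Q$ is a family of closed convex sets $\Delta$ of probability vectors on finite alphabets, not all singletons, such that for some $L<\infty$,
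$$\sum_m\max_{p\in\Delta}p_m\le L\qquad\text{for all }\Delta\in\mathcal Q.$$
An *encoder* is a measurable map $\varphi$ with values in one $\Delta\in\mathcal Q$. On input $a$ it sends a message $M\sim\varphi(a)$.

There are three main examples.

- **$b$ bits:** $\Delta$ is the simplex on $2^b$ symbols, and $L=2^b$.
- **$\epsilon$-local privacy:** $\Delta$ is any set in which $p_m\le\exp(\epsilon)p'_m$ for all $p,p'$ and $m$. Here $L=\exp(\epsilon)$, whatever the alphabet size.
- **Noisy uplink:** $\Delta$ is the convex hull of the rows of a finite channel matrix.

**Definition 2 (Protocol).** A protocol has $K$ rounds with $N$ new clients each, so $n=NK$. In each round the server assigns an encoder to each client, as a function of the earlier rounds and of shared randomness. At the end it outputs $\hat w$. The minimax risk is
$$\mathcal R_d(N,K)=\inf_{\text{protocols}}\ \sup_{w\in\mathbb S}\ \mathbb E\|\hat w-w\|^2 .$$

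**Challenges, contributions and structure of the paper.** A sharp lower bound meets three obstacles. The information in a message depends on how well $w$ is already known, so it cannot be bounded uniformly in $w$. This dependence need not be concave, so bounds in expectation cannot be iterated. Finally, without noise an observation has infinite Fisher information.

1. Section 2 states the exact risk (Theorem 1) and gives an optimal algorithm.
2. Section 3 solves the one-bit and many-bit quantization problems and treats LSR.
3. Section 4 covers limited interaction and heterogeneous clients.

Theorem 1 is proved in the supplementary material.

**Notations.** $\|\cdot\|$ is the Euclidean or operator norm and $\|\cdot\|_F$ the Frobenius norm. For $A\subset\mathbb S$, $|A|$ is its uniform probability. Integrals and densities on spheres refer to the uniform probability.

## 2. Exact convergence result for constrained protocols

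### 2.1 Definition of the information rate

Suppose the current estimate has error $e$. The index $\langle w,x\rangle$ then splits into a known part and an unknown part of variance $e$. A few random coordinates of $x$ are almost independent of both. The next definition idealizes this situation.

**Definition 3 (Information rate).** Let $e\in(0,1]$. The *reference experiment at level $e$* consists of independent $V,\xi\sim\mathcal N(0,1)$ and $G\sim\mathcal N(0,I_h)$, together with
$$z=\sqrt{1-e}\,V+\sqrt e\,\xi,\qquad y\sim\mathsf P(\cdot\mid z).$$
Set $g_e(y,V)=\mathbb E[\xi\mid y,V]$ and
$$J(e)=\sup_{h,\varphi}\ \mathbb E\big\|\mathbb E[\xi G\mid M]\big\|^2=\sup_{h,\varphi}\ \sum_m\frac{\|\mathbb E[\varphi_m\,g_eG]\|^2}{\mathbb E\varphi_m},$$
where $h\ge1$ and $M\sim\varphi(y,V,G)$ for an encoder $\varphi$.

By convexity, $\varphi$ can be replaced by its conditional expectation given $g_eG$. It is therefore enough to encode the vector $g_eG$.

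**Proposition 1 (Properties of $J$).**

(a) $J$ is continuous on $(0,1]$, and $J(e)\le L\,\mathbb Eg_e^2\le L$.

(b) $J(e)/e$ is non-increasing.

(c) $J(1)=0$ if and only if $\mathbb E[z\mid y]=0$ almost surely. In that case $J(e)\le C(1-e)$.

### 2.2 The optimal learning curve

**Theorem 1 (Exact minimax risk).** Fix a link, a constraint and $T<\infty$. Let $N$ and $K$ depend on $d$, with $NK\le Td^2$. Put $\tau=N/d^2$ and
$$e_0=1,\qquad e_k=\frac{e_{k-1}}{1+\tau J(e_{k-1})}.$$
Then $\mathcal R_d(N,K)-e_K\to0$ as $d\to\infty$. The same holds for the Bayes risk when $w$ is uniform on $\mathbb S$.

**Corollary 1 (Many rounds).** If $N=o(d^2)$ and $n/d^2\to t$, then $\mathcal R_d(N,K)\to e(t)$, the unique solution of
$$e'=-eJ(e),\qquad e(0)=1 .$$
If $J(1)>0$, the number of clients needed to reach a fixed error $e\in(0,1)$ is
$$n=(1+o(1))\,d^2\int_e^1\frac{ds}{sJ(s)} .$$
If $J(1)=0$, as in phase retrieval, no protocol with $O(d^2)$ clients asymptotically beats the estimate $0$.

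### 2.3 An optimal algorithm

Up to scaling, $-g_e\,x$ is the stochastic gradient of the log-loss of the link smoothed by a Gaussian of variance $e$. The following algorithm compresses this gradient.

**Algorithm 1 (Compressed SGD).** Start from $w_0=0$ and $\tilde e_0=1$. In round $k$, let $e=\tilde e_{k-1}$.

1. Choose $h$ and a nearly optimal encoder $\varphi$ of $g_eG$. In the reference experiment, compute the codewords $q(m)=\mathbb E[g_eG\mid M=m]$ and $J_k=\mathbb E\|q(M)\|^2$.
2. Let $v=w_{k-1}/\|w_{k-1}\|$, or a uniform unit vector if $w_{k-1}=0$. Client $i$ shares with the server a uniformly random $d\times h$ matrix $U_i$ whose columns are orthonormal and orthogonal to $v$.
3. Client $i$ sends $M_i\sim\varphi\big(g_e(y_i,\langle v,x_i\rangle)\,U_i^\top x_i\big)$.
4. The server sets
$$w_k=w_{k-1}+\frac{\gamma_k}{N}\sum_{i=1}^N d\,U_i\,q(M_i),\qquad \gamma_k=\frac{\tau\sqrt e}{1+\tau J_k},\qquad\tilde e_k=\frac e{1+\tau J_k}.$$

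The output is the projection of $w_K$ on the unit ball.

Appendix C shows that this algorithm comes arbitrarily close to the limit in Theorem 1. When $\tau\to0$, consecutive rounds are merged into a large fixed number of mini-batches.

## 3. Application to compressed LSR

### 3.1 Compression operators

Write $J^{(b)}$ for the information rate with $b$ bits. It is the largest variance of $g_eG$ that a quantizer with $2^b$ cells can explain, which is a $k$-means problem. Quantizing the score is a classical idea in distributed estimation (Venkitasubramaniam et al., 2007).

**Proposition 2 (One bit and many bits).** Let $Z=g_eG_1$, and suppose $Z$ is not almost surely zero. Then
$$J^{(1)}(e)=\sup_{\theta\ge0}\frac{\mathbb E[Z\,\mathbf 1_{Z>\theta}]^2}{\mathbb P(Z>\theta)\,\mathbb P(Z\le\theta)},\qquad\lim_{b\to\infty}\frac{J^{(b)}(e)}{2b\ln2}=\mathbb Eg_e^2 .$$

*Proof.* With two symbols the objective is $\|a\|^2/(p(1-p))$, where $a=\mathbb E[\varphi_1g_eG]$ and $p=\mathbb E\varphi_1$. Rotate $G$ so that $a$ lies on the first axis. For given $p$, the Neyman–Pearson lemma shows that a threshold on $Z$ is best. The only possible atom of $Z$ is at $0$, and splitting it can only increase $p(1-p)$.

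Given $(y,V)$, we have $\mathbb E\|\mathbb E[G\mid M]\|^2\le2I(G;M)\le2b\ln2$. Jensen's inequality then gives $J^{(b)}\le2b\ln2\cdot\mathbb Eg_e^2$. Conversely, spend $\lceil\sqrt b\rceil$ bits on a quantization of $g_e$ that converges in $L^2$. Spend the rest on the index of the largest of $h=2^{b-\lceil\sqrt b\rceil}$ coordinates of $G$, as in Hadar et al. (2019), and use $(\mathbb E\max_iG_i)^2\sim2\ln h$. ∎

For large $b$, the curve thus approaches the classical Bayesian online curve (Opper, 1996), slowed by the factor $d/(2b\ln2)$. For small $b$ it depends on the whole law of $g_e$.

### 3.2 Bias and variance

Let $y=\langle w,x\rangle+\mathcal N(0,\sigma^2)$ with $\sigma\ge0$. Then
$$g_e=\frac{\sqrt e\,(y-\sqrt{1-e}\,V)}{e+\sigma^2}\sim\mathcal N\Big(0,\frac e{e+\sigma^2}\Big),$$
so Algorithm 1 compresses the usual least-squares gradient. By scaling,
$$J(e)=c_{\mathcal Q}\,\frac e{e+\sigma^2},\qquad c_{\mathcal Q}=\sup_{h,\varphi}\mathbb E\|\mathbb E[\xi G\mid M]\|^2\quad\text{with }M\sim\varphi(\xi G).$$
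Integrating in Corollary 1 gives the following.

**Corollary 2 (Least squares).** For every $\sigma\ge0$, the number of clients needed to reach a fixed error $e\in(0,1)$ is
$$n=(1+o(1))\,\frac{d^2}{c_{\mathcal Q}}\Big(\ln\frac1e+\sigma^2\Big(\frac1e-1\Big)\Big).$$

The logarithm is the cost of forgetting the initial condition. The second term is the cost of averaging the noise.

Write $c_b$ for the constant with $b$ bits. By Proposition 2, $c_b\sim2b\ln2$. For $b=1$, the sign of $Z=\xi G_1$ gives $4/\pi^2\approx0.405$, which is not optimal. Indeed, with $D=\mathbb P(0<Z\le\theta)$, the objective equals $(1/\pi-O(\theta D))^2/(1/4-D^2)$. Moreover $D/\theta\to\infty$ as $\theta\to0$, because the density of $Z$ diverges at $0$. Numerically, $c_1\approx0.43$, at $\theta\approx0.4$.

**Remark 1 (Link with the variance parameter).** Suppose an unbiased compressor satisfies $\mathbb E\|\mathcal C(a)\|^2=(1+\omega)\|a\|^2$. One step of distributed compressed least mean squares maps the error $e$ to
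$$(1-\gamma)^2e+(1+O(1/d))\,\gamma^2(1+\omega)\,d\,(e+\sigma^2)/N .$$
Optimizing $\gamma$ gives the recursion of Theorem 1 with $d/(1+\omega)$ in place of $c_{\mathcal Q}$. The best protocol under $\mathcal Q$ therefore behaves as an unbiased compressor with $1+\omega=d/c_{\mathcal Q}$.

## 4. Application to federated learning

### 4.1 Number of rounds

Theorem 1 gives the exact price of limited interaction. For example, in noiseless LSR with $K$ equal rounds and $n=td^2$ clients, the risk tends to $(1+c_{\mathcal Q}t/K)^{-K}$. Error $e$ then costs
$$n=(1+o(1))\,\frac{d^2}{c_{\mathcal Q}}\,K\big((1/e)^{1/K}-1\big)$$
clients. The dependence on $1/e$ is linear for one round and becomes logarithmic as $K$ grows.

### 4.2 Heterogeneous clients

**Corollary 3 (Heterogeneous links and constraints).** Suppose there are finitely many known client types, sharing the same $w$. Type $l$ has its own link and constraint, with information rate $J_l$, and forms a fraction $\alpha_l+o(1)$ of every round. Then Theorem 1 holds with $J=\sum_l\alpha_lJ_l$.

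The server needs no reweighting, since the codewords of Algorithm 1 already carry the optimal weights. The proof is at the end of Appendix C.

## 5. Conclusion and open directions

**Conclusion.** In high dimension, a link and a message constraint affect the minimax risk only through the function $J$. Compressed SGD attains the resulting curve.

**Open directions.** The theorem assumes Gaussian features with known covariance, a known link and a known signal norm. The constraint and the target error are fixed as $d\to\infty$, so budgets such as $b=\sqrt d$ or $b\propto d$ are not covered. Each client holds one observation and speaks once. Local datasets, repeated messages, concept shift and sparse models remain to be treated.

## References

- H. Asi, V. Feldman, K. Talwar. Optimal algorithms for mean estimation under local differential privacy. ICML, 2022.
- F. Bach, E. Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. NeurIPS, 2013.
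- A. Baernstein II. *Symmetrization in Analysis*. Cambridge University Press, 2019.
- J. Barbier, F. Krzakala, N. Macris, L. Miolane, L. Zdeborová. Optimal errors and phase transitions in high-dimensional generalized linear models. PNAS, 2019.
- L. P. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. JMLR, 2020.
- L. P. Barnes, A. Özgür. Minimax bounds for distributed logistic regression. arXiv:1910.01625, 2019.
- M. Braverman, A. Garg, T. Ma, H. Nguyen, D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC, 2016.
- B. Davis. On the integrability of the martingale square function. Israel J. Math., 1970.
- P. Diaconis, D. Freedman. Asymptotics of graphical projection pursuit. Ann. Statist., 1984.
- J. Duchi, R. Rogers. Lower bounds for locally private estimation via communication complexity. COLT, 2019.
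- R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli, 1995.
- G. Glaeser. Racine carrée d'une fonction différentiable. Ann. Inst. Fourier, 1963.
- U. Hadar, J. Liu, Y. Polyanskiy, O. Shayevitz. Communication complexity of estimating correlations. STOC, 2019.
- T. Jiang, M. Gao, S. Cai. Exact minimax one-bit unbiased compression: heavy-tail necessity and finite-randomness approximation. arXiv:2609.27860, 2026.
- R. Kaufman. On Hausdorff dimension of projections. Mathematika, 1968.
- O. Kinouchi, N. Caticha. Optimal generalization in perceptrons. J. Phys. A, 1992.
- A. Kipnis, J. Duchi. Mean estimation from one-bit measurements. IEEE Trans. Inf. Theory, 2022.
- T. L. Lai, C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. Ann. Statist., 1982.
- A. Manoel, F. Krzakala, E. Tramel, L. Zdeborová. Streaming Bayesian inference: theoretical limits and mini-batch approximate message-passing. arXiv:1706.00705, 2017.
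- A. Montanari. Estimating random variables from random sparse observations. Eur. Trans. Telecommun., 2008.
- OpenAI. Subsphere methods for memory-sample lower bounds in noiseless Gaussian regression. Preprint, github.com/openai/math, 2026.
- M. Opper. On-line versus off-line learning from random examples: general results. Phys. Rev. Lett., 1996.
- Y. Peres, W. Schlag. Smoothness of projections, Bernoulli convolutions, and the dimension of exceptions. Duke Math. J., 2000.
- C. Philippenko, A. Dieuleveut. Compressed and distributed least-squares regression: convergence rates with applications to federated learning. JMLR, 2024. arXiv:2308.01358.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab., 1994.
- V. Sharan, A. Sidford, G. Valiant. Memory-sample tradeoffs for linear regression with small error. STOC, 2019.
- P. Venkitasubramaniam, L. Tong, A. Swami. Quantization for maximin ARE in distributed estimation. IEEE Trans. Signal Process., 2007.
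- Y. Zhang, J. Duchi, M. Jordan, M. Wainwright. Information-theoretic lower bounds for distributed statistical estimation with communication constraints. NeurIPS, 2013.

# Supplementary material

Appendix A collects the analytic tools. Appendix B proves the lower bound of Theorem 1, and Appendix C the upper bound. Throughout, $d$ is large and $\bar d=d-1$.

## Appendix A. Technical results

### A.1 Useful inequalities

All constants in this subsection are absolute.

**(I1)** Martingale differences $Z_i$ in a Euclidean space satisfy Rosenthal's inequality (Pinelis, 1994):
$$\mathbb E\Big\|\sum Z_i\Big\|^6\le C\,\mathbb E\Big(\sum\mathbb E[\|Z_i\|^2\mid\text{past}]\Big)^3+C\sum\mathbb E\|Z_i\|^6 .$$
Scalar ones also satisfy $\mathbb E|\sum Z_i|\le C\,\mathbb E(\sum Z_i^2)^{1/2}$ (Davis, 1970).

**(I2)** Let $Y^*$ be the symmetric decreasing rearrangement of $Y\ge0$ on $\mathbb S$ about a pole. Then $\int YZ\le\int Y^*Z^*$. If $\psi$ is Lipschitz, so is $\psi^*$, and $\int\|\nabla\psi^*\|^6\le\int\|\nabla\psi\|^6$ (Baernstein, 2019, Chapter 7).

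**(I3)** Every ball satisfies $|\mathbb S\cap B(v,\rho)|\le(C_0\rho)^{\bar d}$. If $v\in\mathbb S$ and $\rho\le2$, this measure is at least $(\rho/C_0)^{\bar d}$.

**(I4)** (After Glaeser, 1963.) A positive $\psi\in C^3([-s,s])$ satisfies
$$\frac{\psi'(0)^2}{\psi(0)}+|\psi''(0)|\le C\int_{-s}^s\big(s^{-3}\psi+|\psi'''|\big).$$
To see this, rescale to $s=1$. Then $A=\sup(\psi+|\psi''|)$ is at most $C\int(\psi+|\psi'''|)$. Evaluate $0\le\psi(0)+t\psi'(0)+At^2/2$ at $t=\pm\sqrt{\psi(0)/A}$.

### A.2 Proof of Proposition 1

For an encoder into $\Delta$, put $\nu_m=\max_{p\in\Delta}p_m$ and discard the symbols with $\nu_m=0$. Then $1\le\sum\nu_m\le L$. Set $p_m=\mathbb E\varphi_m/\nu_m$ and $a_m=\mathbb E[\varphi_m\xi G]/\nu_m$. The objective in Definition 3 is $\sum\nu_m\|a_m\|^2/p_m$.

(a) Cauchy–Schwarz gives $\|a_m\|^2\le p_m\mathbb Eg_e^2$, hence the bound.

The pair $(z,V)$ is Gaussian with correlation $\rho=\sqrt{1-e}$, and $\xi=(z-\rho V)/\sqrt{1-\rho^2}$. Its density, and its density multiplied by $\xi$, are $L^1$-continuous in $\rho\in(-1,1)$. So $p_m$ and $a_m$ are continuous in $\rho$, uniformly over $h$, $\varphi$ and $m$. Hölder's inequality gives $\|a_m\|\le Cp_m^{3/4}$, and $\|a\|^2/p$ is uniformly continuous on that region. Hence $J$ is continuous.

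(b) Let $e'<e$. With independent standard Gaussians, write
$$z=\sqrt{1-e}\,V+\sqrt{e-e'}\,V''+\sqrt{e'}\,\xi' .$$
Call the sum of the first two terms $\sqrt{1-e'}\,V'$, and the sum of the last two $\sqrt e\,\xi$. Given $V'$, the variable $V$ is independent of $(y,\xi',G)$. By convexity, an encoder of $(y,V,G)$ thus induces an encoder of $(y,V',G)$. Since $\mathbb E[\xi'\mid z,V]=\sqrt{e'/e}\,\xi$, we obtain $J(e')\ge(e'/e)J(e)$.

(c) At level $1$, $g_1=\mathbb E[z\mid y]$. If $g_1\ne0$, choosing between two points of some $\Delta$ by the sign of $g_1G_1$ gives $J(1)>0$.

Suppose $g_1=0$. Let $\Lambda$ be the density of the law of $(z,V)$ at level $1$ with respect to its law at level $e$. For bounded $\psi(y,V)$ we have $\mathbb E[z\psi\Lambda]=0$ at level $e$, so
$$\mathbb E[z\psi]\le\|\psi\|_{L^2}\,\|z(1-\Lambda)\|_{L^2}.$$
The Gaussian integral $\|z(1-\Lambda)\|^2_{L^2}$ is $O(1-e)$ as $e\to1$. Hence $\mathbb Eg_e^2=O(1-e)$, and (a) concludes. ∎

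We will use the variable $u=1/e$ and the function
$$\Psi(u)=uJ(1/u).$$
It is continuous, non-decreasing and at most $Lu$. The recursion of Theorem 1 is the Euler scheme, with step $\tau$, for $u'=\Psi(u)$ and $u(0)=1$. Either $\Psi>0$ everywhere, or $\Psi(u)\le C(u-1)$. In both cases the solution is unique. Consequently, the Euler schemes converge to it, as do solutions whose initial values tend to $1$. In particular, Theorem 1 implies Corollary 1.

### A.3 A Hardy inequality

For $Y\ge0$ on $\mathbb S$, let $[Y]$ be the least $a$ such that
$$|\{Y>\lambda a\}|\le\lambda^{-\bar d/6}\qquad\text{for all }\lambda>0 .$$
Thus $[Y]\le\|Y\|_{L^{\bar d/6}}$ and $[\mathbf 1_A]=|A|^{6/\bar d}$. For a smooth positive density $\pi$ on $\mathbb S$, put
$$\mathcal J(\pi)=1+d^{-6}\int\|\nabla\ln\pi\|^6\,\pi .$$

**Lemma S1.** $\int Y\pi\le C\,[Y]\,\mathcal J(\pi)$.

*Proof.* Let $\psi=(\pi^{1/6})^*$. Let $\theta$ be the latitude relative to the pole, and $t=\tan\theta$. By (I3), $Y^*\le C[Y](1+t^6)$. By (I2), it suffices to show
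$$\int t^6\psi^6\le C\Big(1+d^{-6}\int\|\nabla\psi\|^6\Big).$$
The latitude has density proportional to $\cos^{d-2}\theta$. Integrating the derivative of $t^5\psi^6\cos^{d-2}\theta$ gives
$$(d-7)\int t^6\psi^6=5\int t^4\psi^6+6\int t^5\psi^5\,\partial_\theta\psi .$$
Conclude by Young's inequality and $\int\psi^6=1$. ∎

### A.4 Regularity of message likelihoods

For measurable $f:\mathbb R^d\times\mathbb R\to[0,1]$ and $x\sim\mathcal N(0,I_d)$, define
$$P_f(v)=\mathbb Ef(x,\langle v,x\rangle),\qquad\|f\|_*^4=\mathbb E\int\frac{f(x,z)^4}{1+z^2}\,dz .$$
Let $\zeta=d^{-10}$, and let $f^\zeta$ be the convolution of $f$ in $z$ with $\mathcal N(0,\zeta^2)$.

**Lemma S2.**

(a) For every $f$, $\big[\,|P_f-P_{f^\zeta}|\,\big]\le C\zeta$.

(b) Suppose $f\ge d^{-3}$ and $f$ is smooth in $z$, with $|\partial_z^jf|\le C_j\zeta^{-j}$ for all $j$. With Euclidean derivatives, put
$$W=\|\nabla^2P_f\|+\|\nabla P_f\|^2/P_f .$$
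Then $[W^3]\le C$ and $[W]\le C\|f\|_*$.

*Proof.* **Energy estimate.** We use the Fourier method for projections (Kaufman, 1968; Peres and Schlag, 2000). For a signed measure $\mu$ on $B(0,2)$ and $j\le3$, put
$$I_j(\mu)=\iint\|v-v'\|^{-2j-1}\,d|\mu|\,d|\mu| .$$
Let $\mu_x$ be the image of $\mu$ under $v\mapsto\langle v,x\rangle$. Its Fourier transform satisfies
$$\mathbb E\big(|\hat\mu_x(\omega)|^2+|\hat\mu_x'(\omega)|^2\big)\le C\iint(1+\omega^2\|v-v'\|^2)\exp\big(-\omega^2\|v-v'\|^2/2\big)\,d|\mu|\,d|\mu| .$$
Plancherel's theorem gives
$$\mathbb E\int(1+z^2)\,|\mu_x^{(j)}(z)|^2dz\le CI_j(\mu).$$

For a unit vector $a$, we have $\partial_a^jP_f(v)=\mathbb E[\langle a,x\rangle^j\partial_z^jf(x,\langle v,x\rangle)]$. Let $\mu$ be a probability measure and apply the last bound to $\operatorname{sign}(\partial_a^jP_f)\,\mu$. Integration by parts in $z$ and Cauchy–Schwarz yield
$$\int|\partial_a^jP_f|\,d\mu\le C\|f\|_*\,I_j(\mu)^{1/2}.\tag{S1}$$
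Similarly, $\int|P_f-P_{f^\zeta}|\,d\mu\le C\zeta I_1(\mu)^{1/2}$ for every $f$, because convolution moves $\mu_x$ by at most $\zeta\|\mu_x'\|_{L^1}$ in $L^1$.

If $\mu$ is supported in any ball $B(v_0,\rho_0)$, apply these bounds to $f(x,\langle v_0,x\rangle+\rho_0z)$. This gives
$$\int|\partial_a^3P_f|\,d\mu\le C\sqrt{\rho_0I_3(\mu)},\qquad\int|P_f-P_{f^\zeta}|\,d\mu\le C\zeta\sqrt{\rho_0I_1(\mu)}.\tag{S2}$$

**Localization.** Let $2^{-\bar d}\le s\le1$ and $|A|\ge(4C_0s)^{\bar d}$. Let $\mu_0$ be uniform on $A$, so that $\mu_0(B(v,\rho))\le(\rho/4s)^{\bar d}$.

Choose a ball $B_0$, of radius $\rho_0$, maximizing the ratio of $\mu_0$-mass to radius. This ratio is at least $1$, as the unit ball shows. The measure $\mu=\mu_0(\cdot\mid B_0)$ therefore satisfies
$$\rho_0\,\mu(B(v,\rho))\le\min\{\rho,(\rho/4s)^{\bar d}\}.$$
For $j\in\{1,3\}$, integrate against $\rho^{-2j-2}d\rho$ and split the integral at $s$. We obtain
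$$\rho_0I_j(\mu)\le C\big(s^{-2j}+4^{-\bar d}s^{-2j-1}\big)\le Cs^{-2j}.\tag{S3}$$

**Proof of (a).** By (S2) and (S3), every such set $A$ carries a probability measure under which $|P_f-P_{f^\zeta}|$ has mean at most $C\zeta/s$. Hence
$$|\{|P_f-P_{f^\zeta}|>C\zeta/s\}|\le(4C_0s)^{\bar d}.$$
For $s<2^{-\bar d}$ this set is empty. This proves (a).

**Proof of (b).** Put $W_a=(\partial_aP_f)^2/P_f+|\partial_a^2P_f|$. Apply (I4) to $t\mapsto P_f(v+ta)$ on $[-s,s]$, and apply (S2) and (S3) to the translates of $\mu$. This gives $\int W_a\,d\mu\le Cs^{-2}$. As before,
$$|\{W_a>Cs^{-2}\}|\le(4C_0s)^{\bar d}.$$
On a $1/4$-net of $\mathbb S$ with at most $9^d$ points, $W\le C\max_aW_a$. A union bound gives $|\{W>Cs^{-2}\}|\le(Cs)^{\bar d}$. For $s<2^{-\bar d}$ the set is empty, since $W$ is bounded by a power of $d$. Thus $[W^3]\le C$.

For the last claim, use $\mu_0$ itself, for any $s\le1$. It satisfies $I_j(\mu_0)\le Cs^{-7}$ for $j\le3$. Inequality (I4) on $[-1,1]$ and (S1) give $\int W_a\,d\mu_0\le C\|f\|_*s^{-7/2}$. The same net gives $|\{W>C\|f\|_*s^{-7/2}\}|\le(Cs)^{\bar d}$, which suffices because $7/2\le6$. ∎

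## Appendix B. Lower bound

### B.1 Proof principle

Let $w$ be uniform on $\mathbb S$. We may fix the shared randomness and assume $\|\hat w\|\le1$. The proof has four steps.

1. We regularize the likelihood and show that no posterior becomes too singular.
2. A genie reveals a bounded number of linear measurements of $w$. They confine $w$ to a subsphere of radius $r$ on which the posterior has no dominant direction.
3. Along that subsphere, a message has Fisher information at most $\Psi(r^{-2})$, up to a small error.
4. With high probability, $d^2(r^{-2}-1)$ is at most the accumulated information.

Step 2 follows the pinning principle of Montanari (2008). Conditioning on subspheres also appears in OpenAI (2026). Step 3 uses the fact that typical projections are Gaussian (Diaconis and Freedman, 1984). Step 4 is a high-probability form of the van Trees inequality (Gill and Levit, 1995), proved with a self-normalized recursion in the style of Lai and Wei (1982).

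**Conventions.** We use small parameters $\beta,\varrho,\varepsilon,\eta$ and a large integer $R$. Constants $C$ depend only on $L,T,\beta$, and $C_\varrho$ may also depend on $\varrho$. From B.3 on, $o(1)$ denotes a quantity that vanishes when upper limits are taken in the order
$$d\to\infty,\quad R\to\infty,\quad\eta\to0,\quad\varepsilon\to0,$$
with $\beta$ and $\varrho$ fixed. All bounds are uniform over protocols, rounds and messages.

### B.2 The regularized experiment

Number the messages $M_1,\dots,M_n$. For the encoder of a given message, take $\nu_m$ as in A.2 and put
$$f^0_m(x,z)=\frac1{\nu_m}\int\varphi_m(x,y)\,\mathsf P(dy\mid z),\qquad f_m=\Big(1-\frac\beta{d^2}\Big)(f_m^0)^\zeta+\frac\beta{d^2\sum_l\nu_l}.$$
Symbol $m$ has true probability $\nu_mP_{f_m^0}(w)$. In the *regularized experiment* it has probability $\nu_mP_m(w)$, where $P_m=P_{f_m}$. Note that $\sum\nu_mP_m\equiv1$ on $\mathbb R^d$ and $P_m\ge\beta/(Ld^2)$.

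Let $W_m$ be the function of Lemma S2 for $f_m$. Let $\pi_i$ be the posterior density of $w$ given $M_1,\dots,M_i$ in the regularized experiment.

**Lemma S3.** In the regularized experiment, $\mathbb E\mathcal J(\pi_i)\le C$ and $\mathbb E\sum_m\nu_mW_m(w)^3\le C$ for every message. The laws of $(w,M_1,\dots,M_n)$ in the two experiments are within $\beta T+Cd^{-8}$ in total variation.

*Proof.* By Lemmas S1 and S2, message $i$ satisfies $\mathbb E\sum\nu_mW_m^3\le C\,\mathbb E\mathcal J(\pi_{i-1})$.

Given $w$, the vector $\nabla\ln\pi_i(w)$ is a martingale in $i$. Its increment has conditional second moment at most $\sum\nu_mW_m$. Its conditional sixth moment is at most
$$\sum\nu_mW_m^3/P_m^2\le Cd^4\sum\nu_mW_m^3.$$
By (I1), Hölder's inequality and $n\le Td^2$,
$$\mathbb E\mathcal J(\pi_i)\le1+Cd^{-2}\sum_{l<i}\mathbb E\mathcal J(\pi_l).$$
Gronwall's lemma gives the first two claims.

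The total variation is at most the sum of the one-step distances, averaged under the regularized law. By Lemmas S1 and S2(a), each term is at most $\beta/d^2+C\zeta$. ∎

From now on we work in the regularized experiment. For any $Y\ge0$ depending on $w$ and on the transcript $\mathbf M$, Lemmas S1 and S3 give
$$\mathbb EY\le C\max_{\mathbf M}\,[Y(\cdot,\mathbf M)].\tag{S4}$$

### B.3 The genie

The genie maintains a subspace $\mathcal V$, initially $\{0\}$, and has revealed the projection $c$ of $w$ on $\mathcal V$. Write $w=c+r\delta$, where $\delta$ is a unit vector of $\mathcal V^\perp$. The *current subsphere* is the set of points of $\mathbb S$ with projection $c$.

After each round, the genie repeats the following step, up to $R$ times in total over the whole protocol. If
$$\big\|\mathbb E[\delta\delta^\top\mid\text{all messages and reveals so far}]\big\|>\eta,$$
it takes a top unit eigenvector $v$, reveals $\langle v,w\rangle$, and adds $v$ to $\mathcal V$. The protocol ignores the genie.

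For a frozen transcript, the genie makes adaptive orthonormal measurements by a deterministic rule. Under the uniform law, $w$ is therefore uniform on the current subsphere given the answers. The actual posterior is this uniform law, tilted by the likelihood of the messages.

Fix a round $k$. Let $\Omega$ be the event that, after the reveals following round $k$, fewer than $R$ reveals have been made and $r^2\ge2\varrho$.

**Lemma S4.** $\mathbb P(\Omega^c)\le C\varrho^3+o(1)$. Moreover, the posterior $\pi$ of $\delta$ at the start of any round satisfies
$$\mathbb E\iint\|\delta-\delta'\|^{-4}\,d\pi\,d\pi\le C .$$

*Proof.* Freeze the transcript and let $w$ be uniform. Then $r^2$ stochastically dominates a $\mathrm{Beta}(\frac{d-R}2,\frac R2)$ variable. Hence $|\{r^2<2\varrho\}|\le(C\varrho)^{\bar d/2}$ for large $d$, and (S4) gives $\mathbb P(r^2<2\varrho)\le C\varrho^3$.

Each reveal multiplies $r^2$ by at most $1-\eta$ in conditional expectation. So the probability that $R$ reveals occur while $r^2\ge2\varrho$ is at most $(1-\eta)^R/\varrho=o(1)$.

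Finally, apply (S4) to $Y=\int\|\delta-\delta'\|^{-4}\pi(d\delta')$. Under the uniform law, $\delta$ is uniform on a sphere of dimension at least $\bar d-R$ given the answers. Minkowski's inequality and (I3) give $\|Y\|_{L^{\bar d/6}}\le C$, because $4\bar d/6\le\frac34(\bar d-R)$. ∎

### B.4 Linearization of the score

Call a round, and its messages, *active* if at its start fewer than $R$ reveals have been made and $r^2>\varrho$. The posterior $\pi$ at the start of an active round satisfies $\|\int\delta\delta^\top d\pi\|\le\eta$.

For message $i$, let $\mathcal V,c,r,\delta$ refer to the start of its round. Let $\Pi$ be the projection on the tangent space of that subsphere at $w$. If the message is active, put
$$s_i=\frac{\Pi\nabla P_{M_i}(w)}{P_{M_i}(w)},\qquad\Xi_i=\frac{\nabla^2P_{M_i}(w)-r^{-1}\langle\delta,\nabla P_{M_i}(w)\rangle I_d}{P_{M_i}(w)},\qquad\Psi_i=\Psi(r^{-2}).$$
Otherwise set all three to zero.

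On the subsphere, $\ln P_{M_i}$ has gradient $s_i$ and Hessian $\Xi_i-s_is_i^\top$. Both $s_i$ and $\Xi_i$ are martingale differences for $\mathcal G_i=\sigma(w,M_1,\dots,M_i)$. By Lemma S3, $\mathbb E\|s_i\|^2\le C$.

**Lemma S5.** There are vectors $\hat s_i$, determined by the messages and the reveals and bounded by a constant $\bar s=\bar s(\varepsilon,\varrho)$, such that:

(i) $\mathbb E\|s_i-\hat s_i\|^2=o(1)$;

(ii) $\mathbb E\big(\sum_i\|s_i\|^2-\sum_i\Psi_i\big)_+=o(1)\,d^2$, for sums over the first $k$ rounds;

(iii) $\mathbb E\big[\|\Xi_i\|\,\mathbf 1\{P_{M_i}(w)<d^{-1/2}\}\big]=o(1)$.

*Proof.* Consider an active message. Let $x$ and $x'$ be standard Gaussian vectors in $\mathcal V^\perp$ and $\mathcal V$, and let $\xi\sim\mathcal N(0,1)$, all independent. Put
$$F_m(x,\xi)=\mathbb E_{x'}f_m(x+x',\langle c,x'\rangle+r\xi),\qquad p_m=\mathbb EF_m,\qquad a_m=\mathbb E[F_m\,\xi x].$$
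Then $P_m(c+r\delta)=\mathbb EF_m(x,\langle\delta,x\rangle)$. Also $a_m=\mathbb E[x\,\partial_\xi F_m]$ and $\|a_m\|\le1$.

**Decoupling.** We first prove
$$\mathbb E\,\mathbf 1_{\rm active}\sum_m\nu_m\big(|P_m(w)-p_m|+\|r\Pi\nabla P_m(w)-a_m\|\big)\le C\eta^{1/8}.\tag{S5}$$
Since $\int\langle a_m,\delta\rangle^2d\pi\le\eta$, we may replace $a_m$ by $\Pi a_m$.

By duality, the $\pi$-integrals of the two terms equal $\mathbb E\int\partial_\xi^jF_m(x,\xi)\,\mu_x(d\xi)$ for $j=0$ and $j=1$ respectively, where
$$\hat\mu_x(\omega)=\int\ell(\delta,x)\big(\exp(\mathrm i\omega\langle\delta,x\rangle)-\exp(-\omega^2/2)\big)\,\pi(d\delta).$$
For $j=0$, $\ell$ is a sign depending on $\delta$. For $j=1$, $\ell=\langle v(\delta),x\rangle$ with $v(\delta)$ a unit vector orthogonal to $\delta$. As in Lemma S2, the square of each integral is at most
$$C\,\mathbb E\int\big(|\omega^j\hat\mu_x|^2+|(\omega^j\hat\mu_x)'|^2\big)\,d\omega .$$

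Expand the squares over pairs $(\delta,\delta')$ and take the Gaussian expectation. Up to a sign, the integrand of a pair is
$$Q_1\exp\big(-\omega^2(1-\langle\delta,\delta'\rangle)\big)+Q_2\exp(-\omega^2),$$
where $Q_1,Q_2$ are fixed polynomials in $\omega$ and in the inner products of $\delta,\delta',v(\delta),v(\delta')$. It has two properties.

- It is bounded by $C(1+\omega^2)\exp(-\omega^2\|\delta-\delta'\|^2/8)$. Indeed, a product of at most four unit linear forms in $x$, multiplied by $\exp(\mathrm i\langle a,x\rangle)$, has mean $O(\exp(-\|a\|^2/4))$. Its integral in $\omega$ is thus at most $C\|\delta-\delta'\|^{-3}$.
- It vanishes when $\langle\delta,\delta'\rangle=\langle\delta,v(\delta')\rangle=0$, because the centered factor containing $\langle\delta,x\rangle$ is then independent of the others. For $|\langle\delta,\delta'\rangle|\le1/2$, its integral is thus at most $C(|\langle\delta,\delta'\rangle|+|\langle\delta,v(\delta')\rangle|)$.

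Both inner products have second moment at most $\eta$ under $\pi\otimes\pi$. By Hölder's inequality, the total is at most
$$C\sqrt\eta+C\eta^{1/4}\Big(\iint\|\delta-\delta'\|^{-4}d\pi\,d\pi\Big)^{3/4}.$$
Lemma S4 now gives (S5).

**Rare symbols.** Call $m$ *rare* if $\|f_m\|_*<\varepsilon$. By Lemmas S1–S3,
$$\mathbb E\sum_{m\text{ rare}}\nu_mW_m\le C\varepsilon.\tag{S6}$$
Every other symbol has $p_m\ge p_0(\varepsilon,\varrho)>0$. To see this, let $X=x+x'$, so that $p_m=\mathbb Ef_m(X,\langle c,X\rangle+r\xi)$. For $A=A(\varepsilon)$ large, the region $|z|,|\langle c,X\rangle|\le A$ contributes at least $\varepsilon^4/2$ to $\|f_m\|_*^4$. On this region, the conditional density of $\langle c,X\rangle+r\xi$ given $X$ is bounded below in terms of $A$ and $\varrho$.

Define $\hat s_i=a_{M_i}/(rp_{M_i})$ if the message is active and $M_i$ is not rare. Otherwise set $\hat s_i=0$.

**Proof of (i).** The expectation equals
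$$\mathbb E\,\mathbf 1_{\rm active}\sum_m\nu_mP_m\big\|\Pi\nabla P_m/P_m-\hat s_i(m)\big\|^2 .$$
Rare symbols contribute at most $C\varepsilon$. For the others, the summand is at most $2W_m+2\bar s^2$, which is bounded in $L^3$ for the finite measure $\mathbb E\sum_m\nu_m(\cdot)$. By (S5) and $p_m\ge p_0$, the summand tends to zero in that measure as $\eta\to0$. Uniform integrability concludes.

**Proof of (ii).** Replacing $f_m$ by $f^0_m$ changes $p_m$ and $a_m$ by at most $C_\varrho d^{-2}$. After this replacement they are the quantities of A.2 at level $e=r^2$, with $G=x$ and $\sqrt{1-e}\,V=\langle c,x'\rangle$. The remaining coordinates of $x'$ are averaged out by convexity. Hence
$$\sum_{m\text{ not rare}}\nu_m\|a_m\|^2/p_m\le J(r^2)+o(1).$$
It follows that
$$\mathbb E[\|\hat s_i\|^2\mid\mathcal G_{i-1}]\le\Psi_i+\bar s^2\,\mathbf 1_{\rm active}\sum\nu_m|P_m-p_m|+o(1).$$
The middle term has mean $o(1)$ by (S5). The sum $\sum\|\hat s_i\|^2$ differs from its compensator by $O(\bar s^2d)$ in $L^2$. By (i) and Cauchy–Schwarz, it differs from $\sum\|s_i\|^2$ by $o(1)d^2$ in $L^1$.

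**Proof of (iii).** The expectation is at most
$$\mathbb E\,\mathbf 1_{\rm active}\sum_m\nu_m\big(W_m+\sqrt{W_m/\varrho}\big)\mathbf 1\{P_m<d^{-1/2}\}.$$
Use (S6) for rare symbols. For the others, the indicator forces $|P_m-p_m|\ge p_0/2$. Conclude by (S5), Lemma S3 and Hölder's inequality. ∎

### B.5 A van Trees inequality with high probability

Let $u_k$ be the value of $r^{-2}$ after the reveals following round $k$, and let $u_0=1$.

**Lemma S6.** For each $k\le K$, with probability at least $1-C\varrho^{1/4}-o(1)$, the event $\Omega$ holds and
$$u_k\le1+\tau\sum_{l<k}\Psi(u_l)+5\varrho^{1/4}.$$

*Proof.* Only the first $k$ rounds and their reveals are considered. Let $S=\sum_is_i$.

**Step 1: vector fields.** Let $c_j,r_j$ be the values after reveal $j$, and put $\mathbf n_j=(w-c_j)/r_j^2$. Thus $\mathbf n_0=w$. Let $\mathbf n$ be the last of these vectors.

Suppose reveal $j$ is made in direction $v$ from the state $(r,\delta)$, and put $\rho=\langle v,\delta\rangle$. Then $r_j^2=r^2(1-\rho^2)$ and
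$$\mathbf n_j-\mathbf n_{j-1}=-\frac{\rho\,(v-\rho\delta)}{r(1-\rho^2)},\qquad\|\mathbf n_j-\mathbf n_{j-1}\|^2=r_j^{-2}-r_{j-1}^{-2}.$$
This increment is tangent to the subsphere that precedes reveal $j$. The vectors $\mathbf n_0,\dots,\mathbf n_{j-1}$ are normal to it. The increments are therefore orthogonal, and $\|\mathbf n-w\|^2=u_k-1$.

Fix a smooth $\chi$ with values in $[0,1]$, equal to $0$ on $[0,\varrho]$ and to $1$ on $[2\varrho,1]$. Put
$$X_j=\chi(r_j^2)(\mathbf n_j-\mathbf n_{j-1}),$$
and $X_j=0$ if reveal $j$ does not occur. As a function of $w$, this is a smooth tangent field on the preceding subsphere, and the field is known before the reveal. Its norm and its first derivative are bounded by $C_\varrho$.

On the unit sphere of dimension $d-j$, the field $\psi(\rho)(v-\rho\delta)$ has divergence $(1-\rho^2)\psi'-(d-j)\rho\psi$. Hence
$$\operatorname{div}X_j=(d-j)\,\chi(r_j^2)\,(r_j^{-2}-r_{j-1}^{-2})+O(C_\varrho),$$
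and the gradient of $\operatorname{div}X_j$ has norm at most $C_\varrho d$.

Write $i\prec j$ if message $i$ precedes reveal $j$. Define
$$D_j=\sum_{i\prec j}\langle s_i,X_j\rangle+\operatorname{div}X_j,\qquad Y_i=\sum_{j:\,i\prec j}X_j .$$
By orthogonality, $\|Y_i\|^2\le1/\varrho$. The score $s_i$ is orthogonal to $w$ and to the vector $\mathbf n_j$ current in its round. So on $\Omega$ we have $\langle s_i,Y_i\rangle=\langle s_i,\mathbf n\rangle=\langle s_i,\mathbf n-w\rangle$, and
$$\sum_jD_j=\langle S,\mathbf n-w\rangle+d(u_k-1)+O(C_\varrho R).\tag{S7}$$

**Step 2: the sum (S7) is small.** Condition on the information available just before reveal $j$. If the field $X_j$ is not identically zero, all earlier rounds were active. Then $\sum_{i\prec j}\langle s_i,X_j\rangle$ is the derivative of the log-posterior along $X_j$.

For $j'\le j$, $D_{j'}$ is a known smooth function on the current subsphere. The divergence theorem gives
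$$\mathbb E[D_jD_{j'}]=-\mathbb E[\partial_{X_j}D_{j'}],$$
where
$$\partial_{X_j}D_{j'}=\sum_{i\prec j'}X_j^\top(\Xi_i-s_is_i^\top)X_{j'}+\Big\langle\sum_{i\prec j'}s_i,\partial_{X_j}X_{j'}\Big\rangle+\partial_{X_j}\operatorname{div}X_{j'} .$$
By Doob's inequality, the last two terms have $L^1$ norm at most $C_\varrho d$. Summing over all pairs,
$$\mathbb E\Big(\sum_jD_j\Big)^2=\mathbb E\sum_i\langle s_i,Y_i\rangle^2-\mathbb E\sum_iY_i^\top\Xi_iY_i+O(C_\varrho R^2d).\tag{S8}$$

*First term.* The event $\Omega$ and the vectors $\hat s_i$ are known at the end. On $\Omega$, the final posterior satisfies $\|\mathbb E[\delta\delta^\top]\|\le\eta$, and $\mathbf n=\delta/r$. By Lemma S5(i),
$$\mathbb E\,\mathbf 1_\Omega\sum_i\langle s_i,\mathbf n\rangle^2\le\frac2\varrho\sum_i\big(\mathbb E\|s_i-\hat s_i\|^2+\eta\bar s^2\big)=o(1)\,d^2 .\tag{S9}$$
On $\Omega^c$, use $\|Y_i\|^2\le1/\varrho$, the bound $\Psi_i\le L/\varrho$, and Lemmas S4 and S5(ii). The contribution is at most
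$$\big(LT\varrho^{-2}\,\mathbb P(\Omega^c)+o(1)\big)d^2\le(C\varrho+o(1))\,d^2 .$$

*Second term.* Split $\Xi_i$ according to whether $P_{M_i}(w)\ge d^{-1/2}$, and center both parts given $\mathcal G_{i-1}$. This gives $\Xi_i=\Xi_i'+\Xi_i''$. By Lemma S5(iii), the terms $\Xi_i''$ contribute $o(1)d^2$.

By Lemma S3, $\mathbb E\|\Xi_i'\|_F^2\le C_\varrho\,d\cdot d^{1/2}$. The sequence $Y_i$ is constant on each of at most $R+1$ intervals. By Doob's inequality, the terms $\Xi_i'$ contribute at most
$$C_\varrho R\ \mathbb E\max_l\Big\|\sum_{i\le l}\Xi_i'\Big\|_F\le C_\varrho R\,d^{7/4}.$$
Altogether,
$$\mathbb E\Big(\sum_jD_j\Big)^2\le(C\varrho+o(1))\,d^2 .\tag{S10}$$

**Step 3: self-normalization.** Put
$$S_i=\sum_{l\le i}s_l,\qquad\Gamma_i=\Big(I_d+\frac1{\varrho d^2}\sum_{l\le i}s_ls_l^\top\Big)^{-1},\qquad Z_i=S_i^\top\Gamma_iS_i .$$
Let $\alpha_i=S_{i-1}^\top\Gamma_{i-1}s_i$ and $\kappa_i=s_i^\top\Gamma_{i-1}s_i\le\|s_i\|^2$. The Sherman–Morrison formula gives
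$$Z_i=Z_{i-1}+2\alpha_i+\kappa_i-\lambda_i,\qquad\lambda_i=\frac{(\alpha_i+\kappa_i)^2}{\varrho d^2+\kappa_i}.$$
The $\alpha_i$ are martingale differences and $Z_i\ge0$. Hence $\mathbb E\sum\lambda_i\le\mathbb E\sum\kappa_i\le Cd^2$. Moreover,
$$\sum\alpha_i^2\le2\big(\varrho d^2+\max\kappa_i\big)\sum(\lambda_i+\kappa_i),$$
and
$$\mathbb E\max\kappa_i\le2\bar s^2+2\sum\mathbb E\|s_i-\hat s_i\|^2=o(1)\,d^2 .$$
Davis's inequality and Cauchy–Schwarz give $\mathbb E|\sum\alpha_i|\le(C\sqrt\varrho+o(1))d^2$. With Lemma S5(ii), the final value $Z$ of $Z_i$ satisfies
$$\mathbb E\Big(Z-\sum\Psi_i\Big)_+\le(C\sqrt\varrho+o(1))\,d^2 .\tag{S11}$$

**Step 4: putting things together.** By Cauchy–Schwarz for the final matrix $\Gamma$,
$$\langle S,\mathbf n-w\rangle^2\le Z\Big(u_k-1+\frac1{\varrho d^2}\sum_i\langle s_i,\mathbf n\rangle^2\Big).$$
Put $\theta=\varrho^{1/4}$, $X=u_k-1$ and $A=\tau\sum_{l<k}\Psi(u_l)$. Apply Markov's inequality to (S9), (S10) and (S11), and use (S7). Outside an event of probability $C\theta+o(1)$, the event $\Omega$ holds and
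$$(X-\theta)_+^2\le(A+\theta)(X+\theta).$$
Since $(X-\theta)^2\ge(X+\theta)(X-3\theta)$, this gives $X\le A+5\theta$. ∎

### B.6 Final theorem

By passing to subsequences, it suffices to treat two cases.

**Case 1: $K$ is fixed and $\tau\to\tau_0>0$.** Apply Lemma S6 to each of the $K$ rounds. Since $\Psi$ is continuous and non-decreasing, induction gives $u_K\le1/e_K+\epsilon$ with probability at least $1-\epsilon-o(1)$. Here $\epsilon>0$ is arbitrary once $\varrho$ is small enough.

**Case 2: $\tau\to0$ and $K\tau\to t$.** Fix a large integer $I$, and put $k_i=\lfloor iK/I\rfloor$. Fix $h$ with $t/I<h\le t/I+I^{-2}$. Apply Lemma S6 at $k_1,\dots,k_I$. Since $u_k$ and $\Psi$ are non-decreasing, with probability at least $1-CI\varrho^{1/4}-o(1)$,
$$u_{k_i}\le1+5\varrho^{1/4}+h\sum_{l=1}^i\Psi(u_{k_l})\qquad\text{for all }i\le I .$$
If $hL\le1/2$, Gronwall's lemma bounds every $u_{k_i}$ by $C$. The term $l=i$ is then at most $Ch$. By induction, $u_{k_i}\le U(ih)$, where
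$$U'=\Psi(U),\qquad U(0)=1+5\varrho^{1/4}+Ch .$$
Take $I$ large and then $\varrho$ small. By the end of A.2, we again get $u_K\le1/e_K+\epsilon$ with probability at least $1-\epsilon-o(1)$.

**Conclusion.** On $\Omega$, the posterior variance of $w$ given the messages and the reveals is
$$r^2\big(1-\|\mathbb E\delta\|^2\big)\ge(1-\eta)/u_K .$$
Every estimator in the regularized experiment therefore has Bayes risk asymptotically at least $e_K$. The loss is at most $4$, so by Lemma S3 the risk in the true experiment is asymptotically at least $e_K-4\beta T$. Let $\beta\to0$. ∎

## Appendix C. Upper bound

We use the same two cases, and $o(1)$ now refers to $d\to\infty$. Assume $J(1)>0$, since otherwise $e_K=1$ and the estimate $0$ suffices.

**Case 1.** Run Algorithm 1 with $\tau_0$ in place of $\tau$, so that its encoders do not depend on $d$, and with $J_1>0$. We show by induction that
$$\|w_k\|^2\to1-\tilde e_k,\qquad\langle w_k,w\rangle\to1-\tilde e_k\qquad\text{in probability.}\tag{S12}$$
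By rotation invariance, the laws involved do not depend on $w$.

Condition on the past and on $v$, and let $e=\tilde e_{k-1}$. Write $w=\rho v+\sqrt{1-\rho^2}\,\delta$ with $\delta$ a unit vector orthogonal to $v$. By induction, $\rho\to\sqrt{1-e}$. For one client, put
$$V=\langle v,x\rangle,\quad\xi=\langle\delta,x\rangle,\quad G=U^\top x,\quad a=U^\top\delta,\quad Z=Uq(M).$$
Let $\mathbb E_\rho$ denote expectation when $V,\xi,G$ are independent and $z=\rho V+\sqrt{1-\rho^2}\,\xi$.

Given $U$, the actual law differs from this one only through $\mathbb E[\xi G]=a$. The density ratio is $1+\xi\langle a,G\rangle+O(\|a\|^2)$ in $L^1$. Also $\mathbb Ea=0$, $\mathbb Eaa^\top=I_h/\bar d$ and $\mathbb E\|a\|^3=O(d^{-3/2})$. Since $q$ is bounded,
$$d\,\mathbb E\langle Z,\delta\rangle=\mathbb E_\rho[\xi\langle q(M),G\rangle]+o(1),\qquad\mathbb E\|Z\|^2=\mathbb E_\rho\|q(M)\|^2+o(1).$$
By the continuity in $\rho$ shown in A.2, both quantities tend to $J_k$. By symmetry, $\mathbb EZ$ is parallel to $\delta$. Moreover $\|\mathbb EZZ^\top\|=O(1/d)$.

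Let $\bar Z=(d/N)\sum_iZ_i$. Its mean is $(J_k+o(1))\delta$, and its covariance has norm $O(1/d)$. Expand $\|\bar Z-\mathbb E\bar Z\|^2$ over pairs of clients. The diagonal terms converge to $J_k/\tau_0$. The off-diagonal terms have mean zero and variance at most
$$2d^4N^{-2}\|\operatorname{Cov}Z\|_F^2=O(1/d).$$
Hence
$$\bar Z\perp v,\qquad\langle\bar Z,\delta\rangle\to J_k,\qquad\|\bar Z\|^2\to J_k^2+J_k/\tau_0 .$$
Substitute these in $w_k=w_{k-1}+\gamma_k\bar Z$. Both quantities in (S12) increase in the limit by $e\tau_0J_k/(1+\tau_0J_k)=e-\tilde e_k$. This proves (S12).

It follows that $\|w_K-w\|^2\to\tilde e_K$ in probability. After projection on the unit ball, the convergence also holds in expectation. Since $J$ is continuous, nearly optimal encoders make $\tilde e_K$ arbitrarily close to $\lim e_K$.

**Case 2.** If $t=0$, use the estimate $0$. Otherwise merge the rounds into $I$ blocks of $\lfloor K/I\rfloor$ rounds, and apply Case 1 with $\tau_0=t/I$. As $I\to\infty$, the resulting Euler scheme converges to $e(t)=\lim e_K$. Together with Appendix B, this proves Theorem 1. ∎

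**Proof of Corollary 3.** Lemmas S3–S5 treat one message at a time, with that message's link and constraint, and with the largest of the constants $L$. In an active round, $\sum_i\Psi_i$ becomes $N\big(r^{-2}\sum_l\alpha_lJ_l(r^2)+o(1)\big)$. The rest of Appendix B is unchanged, since the continuity, monotonicity and uniqueness used there pass to averages.

For the upper bound, each type uses its own encoder and codewords, and $J_k$ is their $\alpha$-average. The vectors $Z_i$ remain independent, and the limits for $\bar Z$ hold with this $J_k$. ∎
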